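\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\topr}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the independence of the supremum and its location for standardized Gaussian processes with a Gumbel limit on the natural scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian processes with asymptotically unit variance and negligible mean, whose suprema $V_n$ are such that $a_nV_n-b_n$ has a Gumbel limit on the natural scale $b_n\sim a_n^2\to\infty$. Nothing else is assumed about the correlations. We show that the maximizing point is asymptotically independent of the supremum, provided that points whose correlation tends to one are not distinguished. At the same resolution, the suprema over parts of the index set behave as for a Poisson process. More generally, every limit law on this scale with tail $ce^{-y}+O(e^{-2y})$ is a randomly shifted Gumbel law, and for these laws we give a necessary and sufficient condition for independence. Examples show that neither the condition on the scale nor the restriction on the resolution can be omitted.
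\end{abstract}

\section{Introduction and Main Results}

Let $F_n$ be the empirical distribution function of $n$ independent uniform variables, and let $V_n$ and $\tau_n$ be the supremum and the maximizing point of
$$
Q_n(t)=\frac{\sqrt n\,|F_n(t)-t|}{\sqrt{t(1-t)}},\quad 0<t<1.
$$
Jaeschke \cite{Jaeschke} proves that $a_nV_n-b_n$ has a Gumbel limit, where $a_n^2=2\log\log n$ and $b_n/a_n^2\to1$. Ferger \cite{Ferger} shows that $\tau_n$ converges in distribution to a fair choice between $0$ and $1$, independent of this limit. His proof uses the reflection $t\mapsto1-t$. He regards the independence as surprising and points out that it fails for the unweighted process. So it is natural to ask what causes it.

In extreme value theory, such an independence is obtained model by model. One verifies mixing and anti-clustering conditions, derives a Poisson limit for the high peaks, and reads off the laws of the supremum and its location; see Berman \cite{Berman} and Leadbetter, Lindgren and Rootz\'en \cite{LLR}. In this paper we argue in the opposite direction. For standardized Gaussian processes, a limit theorem of Jaeschke's form for the single variable $V_n$ already implies the independence.

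For each $n$ let $X_n$ be a Gaussian process with continuous paths on a separable metric space $T_n$, which may be finite. Let $\rho_n$ be its correlation function, and suppose that $V_n:=\sup_{t\in T_n}X_n(t)$ is almost surely (a.s.) finite. Suprema of absolute values are included by using the index set $T_n\times\{-1,1\}$. We assume throughout that $a_n\to\infty$ and
\begin{equation}\label{scale}
\frac{b_n}{a_n^2}\to1,\qquad \sup_{t\in T_n}|\Var X_n(t)-1|\to0,\qquad \frac1{a_n}\sup_{t\in T_n}|\EE X_n(t)|\to0 .
\end{equation}
Put $Y_n:=a_nV_n-b_n$. The first condition says that the fluctuations of $V_n$ are measured in units of the reciprocal of its height. We call this the natural scale. As the location of the supremum we admit every random point $\tau_n\in T_n$ with
\begin{equation}\label{near}
a_n\big(V_n-X_n(\tau_n)\big)\topr0 .
\end{equation}

Since $T_n$ varies with $n$, we observe the location through continuous maps $\psi_n:T_n\to[0,1]$. The sequence $(\psi_n)$ is called \emph{admissible} if for all $t_n,t_n'\in T_n$
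$$
\rho_n(t_n,t_n')\to1\quad\text{implies}\quad\psi_n(t_n)-\psi_n(t_n')\to0 .
$$
The joint behavior of the suprema over different parts of $T_n$ is described by the variables
$$
Y_n(h):=\sup_{t\in T_n}\big\{a_nX_n(t)-b_n+h(\psi_n(t))\big\},\quad h\in C[0,1].
$$

\begin{theorem}\label{Thm1}
Assume \eqref{scale}, \eqref{near} and
\begin{equation}\label{gumbel}
Y_n\tod Y,\qquad \PP(Y\le y)=\exp\{-ce^{-y}\}\ \text{ for some }c>0 .
\end{equation}
Let $(\psi_n)$ be admissible with $\psi_n(\tau_n)\tod Z$. Then
$$
(\psi_n(\tau_n),Y_n)\tod(Z,Y)\quad\text{with $Z$ and $Y$ independent.}
$$
Moreover, for all $h\in C[0,1]$ and $y\in\RR$,
\begin{equation}\label{poisson}
\PP(Y_n(h)\le y)\to\exp\big\{-ce^{-y}\,\EE e^{h(Z)}\big\}.
\end{equation}
\end{theorem}

The convergence of $\psi_n(\tau_n)$ always holds along subsequences. The limit in \eqref{poisson} is the one produced by a Poisson process of peaks with intensity $c\,\PP(Z\in dw)\,e^{-x}dx$. The theorem applies, for instance, to the Gaussian suprema of Darling and Erd\H os \cite{DE}, Pickands \cite{Pickands}, Bickel and Rosenblatt \cite{BR} and Kabluchko \cite{Kabluchko}, and it uses only the statements of their limit theorems.

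Suppose that $T_n$ is finite and that the correlations between distinct points stay bounded away from one. Then every sequence of indicator functions is admissible, so under \eqref{scale}--\eqref{gumbel}
$$
\sup_{A\subseteq T_n}\sup_{y\in\RR}\big|\PP(\tau_n\in A,Y_n\le y)-\PP(\tau_n\in A)\PP(Y_n\le y)\big|\to0 .
$$
By \eqref{poisson}, the maxima over $A$ and over its complement are asymptotically independent, however $A=A_n$ is chosen.

For stationary processes the law of $Z$ is forced as well. Samorodnitsky and Shen \cite{SS} obtain a uniform limit for the location under strong mixing and a further condition. In the Gaussian case a Gumbel limit can take the place of mixing.

\begin{corollary}\label{Cor}
Let $X$ be a centered stationary Gaussian sequence, or process with continuous paths, with unit variance and covariance function $r$ such that $\limsup_{t\to\infty}|r(t)|<1$. Let $V_n$ be the supremum of $X$, or of $|X|$, over $[0,L_n]$, where $L_n\to\infty$. If \eqref{near} and \eqref{gumbel} hold with $a_n\to\infty$ and $b_n/a_n^2\to1$, then $(\tau_n/L_n,Y_n)\tod(Z,Y)$, where $Z$ is uniform on $[0,1]$ and independent of $Y$.
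\end{corollary}

Theorem \ref{Thm1} follows from a result in which only the upper tail of the limit law is prescribed. For a finite measure $\Lambda$ on $[0,1]$ write $\Lambda(g)=\int g\,d\Lambda$ and $|\Lambda|=\Lambda(1)$.

\begin{theorem}\label{Thm2}
Assume \eqref{scale}, \eqref{near} and
\begin{equation}\label{tail}
Y_n\tod Y,\qquad \PP(Y>y)=ce^{-y}+O(e^{-2y})\ \text{ as }y\to\infty,
\end{equation}
for a real random variable $Y$ and some $c>0$. Let $(\psi_n)$ be admissible. Then every subsequence has a further subsequence along which $(\psi_n(\tau_n),Y_n)\tod(Z,Y)$, and for which there is a random measure $\Lambda$ on $[0,1]$ with $0<|\Lambda|<\infty$ a.s. such that
\begin{align}
\EE[g(Z);\,Y\le y]&=\EE\Big[\frac{\Lambda(g)}{|\Lambda|}\exp\{-|\Lambda|e^{-y}\}\Big],\label{cox1}\\
\PP(Y_n(h)\le y)&\to\EE\exp\{-\Lambda(e^h)e^{-y}\}\label{cox2}
\end{align}
for all $g,h\in C[0,1]$ and $y\in\RR$. In particular, $Y$ is distributed as the sum of $\log|\Lambda|$ and an independent standard Gumbel variable. The variables $Z$ and $Y$ are independent if and only if, for every $g$, the conditional expectation of $\Lambda(g)/|\Lambda|$ given $|\Lambda|$ is a.s. constant.
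\end{theorem}

Dependence does occur here. Take $n$ independent standard normal variables with label $0$, and an independent block of $n$ standard normal variables with common correlation $1/\log n$ and label $1$. As in Mittal and Ylvisaker \cite{MY}, the classical constants for $n$ independent variables give $\Lambda=\delta_0+e^{\sqrt2N-1}\delta_1$ with $N$ standard normal.

Perturbing a Gaussian field by a small independent copy in order to find its extremal process is an idea of Biskup and Louidor \cite{BL}, who combine it with a theorem of Liggett \cite{Liggett}; see also Subag and Zeitouni \cite{SZ}. In these papers the separation of the high peaks comes from estimates for the particular model. Our main step is to deduce the separation from the law of the supremum. We do not recover the result of \cite{BL}, where the tail has order $ye^{-y}$. For general Gaussian fields, Chatterjee \cite{Chatterjee} and Ding, Eldan and Zhai \cite{DEZ} show that small fluctuations of the supremum force the existence of many nearly orthogonal peaks.

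\begin{remark}
Ferger's theorem can be recovered as follows. Let $d_n=(\log n)^5/n$ and $I_n=[d_n,1-d_n]$. The supremum of $Q_n$ outside $I_n$ is $o_\PP(a_n)$, see \cite[Section 16.1]{SW}. By \cite{KMT} there are Brownian bridges which approximate the empirical process uniformly within $O_\PP(n^{-1/2}\log n)$. On $I_n$ the error after standardization is $o_\PP(1/a_n)$. Hence the absolute standardized bridge on $I_n$ satisfies \eqref{gumbel}, and the maximizing point of $Q_n$ satisfies \eqref{near} for it. This process is stationary in the variable $\log(t/(1-t))$. By Corollary \ref{Cor}, $\log(\tau_n/(1-\tau_n))/\log n$ is asymptotically uniform on $[-1,1]$ and independent of $a_nV_n-b_n$.
\end{remark}

\begin{remark}
The condition $b_n/a_n^2\to1$ cannot be omitted from Theorem \ref{Thm1}. Let $\Phi$ be the standard normal distribution function and $f(x)=-\log(-\log\Phi(x))$. By Ehrhard's inequality \cite{Ehrhard}, $\Phi^{-1}(\Phi(x)^k)$ is concave in $x$. Letting $k\to\infty$ shows that $f^{-1}$ is concave. Since $f$ is analytic and not affine, it is strictly convex. Let $\alpha_jx+\beta_j$ be its tangents at a dense sequence of points $x_j$. With independent standard normal variables $N,N_{ji}$ put
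$$
X_n(j,i)=\varepsilon_n\alpha_jN+(1-\varepsilon_n^2\alpha_j^2)^{1/2}N_{ji},\quad j\le n,\ i\le k_{nj},
$$
where $\varepsilon_n\max_{j\le n}|\alpha_j|\to0$. The maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+o_\PP(1)$. So for sufficiently large $\ell_n$ we can choose the $k_{nj}$ such that the maximum over $i$ of the second summand is $\ell_n+\varepsilon_n\beta_j+o_\PP(\varepsilon_n)$, uniformly in $j\le n$. The maps $\psi_n(j,i)=\Phi(x_j)$ are admissible, and
$$
\big(\psi_n(\tau_n),(V_n-\ell_n)/\varepsilon_n\big)\topr(\Phi(N),f(N)).
$$
The second component is a Gumbel variable and a function of the first.
\end{remark}

\begin{remark}
Admissibility cannot be omitted either. Let $N_i,N_i'$ be independent standard normal variables. For distinct $i,j\le n$ consider $(N_i+N_j/n)/\sqrt{1+n^{-2}}$ with label $0$ and $(N_i+N_j'/n)/\sqrt{1+n^{-2}}$ with label $1$. Then \eqref{scale} and \eqref{gumbel} hold with $c=1$ and the classical constants for $\max_iN_i$. With probability tending to one, the maximizer has label $0$ exactly when the second largest $N_i$ exceeds the largest $N_j'$. Thus $\PP(Z=0\mid Y=y)=\frac12\exp\{-e^{-y}\}$.
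\end{remark}

\section{The proofs}

We assume the conditions of Theorem \ref{Thm2}. The plan is to separate the height of the highest peak from the rest of the process (Lemma \ref{L1}) and to show that, after a reweighting, the law of the rest is asymptotically invariant under a small perturbation (Lemma \ref{L2}). This excludes high points with an intermediate correlation to the maximizer (Lemma \ref{L3}) and leads to a linear equation for the limit law (Lemmas \ref{L4} and \ref{L5}).

First we simplify the setting. Fix a dense sequence in $C[0,1]$. By continuity, $T_n$ has a finite subset with the following properties, both holding with probability at least $1-1/n$. Restriction to the subset changes $Y_n(h)$ by at most $1/n$ for the first $n$ functions $h$ of the sequence, and at some point of the subset the values of $a_nX_n$ and $\psi_n$ are within $1/n$ of those at $\tau_n$. Since $|Y_n(h)-Y_n(h')|\le\|h-h'\|_\infty$, we may assume that $T_n$ is finite. Next we divide $a_nX_n(t)-b_n$ by the standard deviation of $X_n(t)$, and among perfectly correlated variables we then keep one with the largest mean. By \eqref{scale}, tightness and admissibility, this changes all quantities of interest by $o_\PP(1)$.

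So from now on $T_n$ is a finite set of unit vectors in some $\RR^d$, $d=d_n$, the vector $\xi$ is $N(0,a_n^2I_d)$-distributed, and $Y_n(h)=M_h(\xi)$, where
$$
H_t(z):=\ip tz-c_t,\qquad M_h(z):=\max_{t\in T_n}\{H_t(z)+h(\psi_n(t))\},\qquad \max_{t\in T_n}|c_t/a_n^2-1|\to0 .
$$
Write $M=M_0$. Let $\tau$ be the a.s. unique maximizer of $H_t(\xi)$ and put
$$
\rho_t:=\ip t\tau,\qquad \zeta:=\xi-Y_n\tau,\qquad R_n:=\max_{t\ne\tau}\frac{H_t(\zeta)}{1-\rho_t}.
$$
Then $H_\tau(\zeta)=0$ and $H_t(\zeta+x\tau)=H_t(\zeta)+x\rho_t$. Hence $M(\zeta+x\tau)=x$ if and only if $x\ge R_n$, and
\begin{equation}\label{gap}
Y_n-H_t(\xi)\ge(1-\rho_t)(Y_n-R_n)=\tfrac12|t-\tau|^2(Y_n-R_n),\quad t\in T_n .
\end{equation}
We often pass to subsequences along which some random variables converge jointly in distribution, and we denote the limits by dropping the index $n$.

The conditioning in the first lemma is standard in the study of the density of Gaussian maxima, see \cite{CCK}.

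\begin{lemma}\label{L1}
$R_n$ converges in distribution to a real random variable $R$ with
$$
\EE e^R=c\quad\text{and}\quad\PP(R\ge y)=O(e^{-2y}).
$$
The conditional law of $Y_n-R_n$ given $(\tau,\zeta)$ converges in total variation to the standard exponential law, uniformly on $\{|R_n|\le K\}$ for every $K$.
\end{lemma}

\begin{proof}
For fixed $t$, the variable $H_t(\xi)$ is independent of $\xi-H_t(\xi)t$. The event $\{\tau=t\}$ says that it exceeds a threshold depending only on this vector, and on this event the threshold is $R_n$. So given $(\tau,\zeta)$, the variable $Y_n$ has a density proportional to
$$
\exp\{-xc_\tau/a_n^2-x^2/(2a_n^2)\},\quad x>R_n .
$$
This yields the last assertion. The conditional law increases stochastically with $R_n$, whence
$$
(1-e^{-K})\limsup_n\PP(R_n\le-2K)\le\PP(Y\le-K).
$$
As $R_n\le Y_n$, the sequence $(R_n)$ is tight. In every joint limit, $Y-R$ is standard exponential and independent of $R$. This determines the characteristic function of $R$. It also gives $e^y\PP(Y>y)=\EE\min\{e^y,e^R\}$. By \eqref{tail} we obtain $\EE e^R=c$ and $\EE(e^R-e^y)^+=O(e^{-y})$, and therefore $\PP(R\ge y+1)=O(e^{-2y})$.
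\end{proof}

By \eqref{near}, \eqref{gap} and Lemma \ref{L1} we have $|\tau_n-\tau|\topr0$. So we may replace $\tau_n$ by $\tau$.

Let $W_n:=\min\{e^{R_n},k_n\}$, where $k_n\to\infty$ so slowly that $\EE W_n\to c$. Every slower sequence tending to infinity serves equally well. Then $(W_n)$ is uniformly integrable and $(1/W_n)$ is tight. Consequently, for uniformly bounded random variables $U_n\ge0$,
\begin{equation}\label{equiv}
\EE[W_nU_n]\to0\quad\text{if and only if}\quad U_n\topr0 .
\end{equation}

Let $\xi'$ be an independent copy of $\xi$. For $s>0$ define
$$
\xi^s:=e^{-s/a_n^2}\xi+(1-e^{-2s/a_n^2})^{1/2}\xi',\qquad Y_n':=H_\tau(\xi^s),\qquad \zeta^s:=\xi^s-Y_n'\tau .
$$
The pair $(\xi,\xi^s)$ is exchangeable. For fixed $s$,
\begin{equation}\label{flow}
H_t(\xi^s)=e^{-s/a_n^2}H_t(\xi)-(s+o(1))+(\sqrt{2s}+o(1))\ip t{\xi'/a_n},
\end{equation}
where the $o(1)$-terms are deterministic, the first is uniform in $t$, and the second does not depend on $t$. The vector $\zeta^s$ is a function of $\tau$, $\zeta$ and the component of $\xi'$ orthogonal to $\tau$. So by Lemma \ref{L1}, conditionally on $(\tau,\zeta,\zeta^s)$ and uniformly on $\{|R_n|\le K\}$,
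\begin{equation}\label{ED}
(Y_n-R_n,\;Y_n'-Y_n)\to(E,D)\quad\text{in total variation},
\end{equation}
where $E$ is standard exponential and $D$ is an independent $N(-s,2s)$-variable. Note that $\EE e^D=1$. We write $Y_n^*,\tau^*,\zeta^*,R_n^*$ for the quantities $Y_n,\tau,\zeta,R_n$ computed from $\xi^s$ instead of $\xi$.

A sequence of measurable functions $\Psi_n:T_n\times\RR^d\to\RR$ is called \emph{regular} if it is uniformly bounded and
$$
\omega(\delta):=\limsup_n\ \sup\big\{|\Psi_n(t,z)-\Psi_n(t',z')|:\ |t-t'|+|z-z'|\le\delta\big\}\to0\quad\text{as }\delta\downarrow0 .
$$
Products of regular sequences are regular. By admissibility, $g(\psi_n(t))$ is regular for $g\in C[0,1]$. Another example is
\begin{equation}\label{maxtest}
\Psi_n(t',z)=\max_{t\in T_n}\phi\big(\ip t{t'},H_t(z)\big),
\end{equation}
where $\phi$ is bounded and uniformly continuous on $[-1,1]\times\RR$.

\begin{lemma}\label{L2}
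For every $s>0$ and every regular sequence $(\Psi_n)$,
$$
\EE[W_n\Psi_n(\tau,\zeta^s)]-\EE[W_n\Psi_n(\tau,\zeta)]\to0 .
$$
\end{lemma}

\begin{proof}
Put $q_y(r)=\EE\min\{e^y,e^{r+D}\}$. For fixed $y$, \eqref{ED} and Lemma \ref{L1} give
\begin{align*}
e^y\,\EE[\Psi_n(\tau,\zeta^s);\,Y_n'>y]&=\EE[q_y(R_n)\Psi_n(\tau,\zeta^s)]+o(1),\\
e^y\,\EE[\Psi_n(\tau^*,\zeta^*);\,Y_n^*>y]&=\EE[\min\{e^y,e^{R_n}\}\Psi_n(\tau,\zeta)]+o(1).
\end{align*}
Both $q_y(r)$ and $\min\{e^y,e^r\}$ increase to $e^r$ as $y\to\infty$. Hence the $L^1$-distance of either weight from $W_n$ vanishes if first $n\to\infty$ and then $y\to\infty$. It remains to show that the difference of the two left sides vanishes in the same sense.

We may assume that $(Y_n',Y_n^*,R_n^*)$ converges in distribution. Then $Y'\le Y^*$, and these variables have the continuous laws of $Y+D$ and $Y$. With a suitable constant $C$, the bound $|\PP(Y>y)-ce^{-y}|\le Ce^{-2y}$ holds for all real $y$. Since $\EE e^D=1$ and $\EE e^{2D}<\infty$, it follows that $\PP(Y'>y)=ce^{-y}+O(e^{-2y})$ as well. Thus $\PP(Y'\le y\le Y^*)=O(e^{-2y})$ and
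$$
\EE[Y^*-Y';\,Y'\ge y]\le\int_y^\infty\PP(Y'\le x\le Y^*)\,dx=O(e^{-2y}).
$$
By Markov's inequality, Lemma \ref{L1} and the Portmanteau theorem, the event
$$
\{Y_n'\le y\le Y_n^*\}\cup\{Y_n'\ge y,\ Y_n^*-Y_n'\ge e^{-y/2}\}\cup\{Y_n^*\ge2y\}\cup\{R_n^*\ge y-1\}
$$
has a probability whose upper limit is $O(e^{-3y/2})$.

Outside this event the conditions $Y_n'>y$ and $Y_n^*>y$ are equivalent. If they hold, then $Y_n^*-R_n^*\ge1$, and \eqref{gap} applied to $\xi^s$ with $t=\tau$ gives $|\tau-\tau^*|^2\le2e^{-y/2}$. Since $\zeta^*-\zeta^s=Y_n'\tau-Y_n^*\tau^*$, we obtain
$$
|\tau-\tau^*|+|\zeta^s-\zeta^*|\le\delta_y:=e^{-y/2}+(1+2y)\sqrt2\,e^{-y/4}.
$$
So the upper limit of the absolute difference in question is at most $O(e^{-y/2})+\omega(\delta_y)e^y\PP(Y>y)$. This tends to zero as $y\to\infty$.
\end{proof}

For $0<\eta\le\frac14$ let $G_\eta$ be the set of all $(\rho,x)\in[-1,1]\times\RR$ such that
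$$
\big(|\rho|\ge\eta,\ \rho\le1-\eta,\ x\ge-1/\eta\big)\quad\text{or}\quad\big(\rho\ge\tfrac12,\ x\ge\eta\big).
$$

\begin{lemma}\label{L3}
Let $z=\zeta$, or $z=\zeta^s$ with $s$ fixed. For every $\eta$, the probability that $(\rho_t,H_t(z))\in G_\eta$ for some $t\in T_n$ converges to zero.
\end{lemma}

\begin{proof}
We begin with $z=\zeta$ and fix $\eta\in(0,\frac14]$ and $K>0$.

\emph{Negative correlations.} In \eqref{maxtest} choose $0\le\phi\le1$ equal to one on $[-1,-2\eta]\times[-K,\infty)$ and to zero outside $[-1,-\eta]\times[-K-1,\infty)$. If $\Psi_n(\tau,\zeta^s)>0$ and $Y_n'<0$, then
$$
Y_n^*=\max_t\{H_t(\zeta^s)+\rho_tY_n'\}\ge-K-1+\eta|Y_n'| .
$$
Here $Y_n^*\tod Y$ and $Y_n'\tod Y+D$, and $Y+D\to-\infty$ in probability as $s\to\infty$. Therefore $\limsup_n\EE[W_n\Psi_n(\tau,\zeta^s)]\to0$ as $s\to\infty$. Lemma \ref{L2} and \eqref{equiv} yield $\Psi_n(\tau,\zeta)\topr0$. So with probability tending to one, no $t$ has $\rho_t\le-2\eta$ and $H_t(\zeta)\ge-K$.

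\emph{Positive correlations.} Put $\kappa_0^2=(1+\eta)/(1-\eta)$ and choose $\theta\in(\kappa_0^{-2},1)$. Let $0\le\chi\le1$ be continuous, equal to one on $[2\eta,1-2\eta]$ and to zero outside $[\eta,1-\eta]$. Among the $t$ with $\rho_t\in[\eta,1-\eta]$, let $\hat t$ maximize $\chi(\rho_t)\exp\{\theta H_t(\zeta)/(1-\rho_t)\}$, and put
$$
I_n=\chi(\rho_{\hat t}),\qquad J_n=\exp\Big\{\frac{\theta H_{\hat t}(\zeta)}{1-\rho_{\hat t}}\Big\}\le e^{\theta R_n},\qquad \kappa_n=\Big(\frac{1+\rho_{\hat t}}{1-\rho_{\hat t}}\Big)^{1/2}\ge\kappa_0 .
$$
If there is no such $t$, put $I_n=J_n=0$ and $\kappa_n=\kappa_0$. We may assume that $(R_n,I_n,J_n,\kappa_n)$ converges in distribution. Then $\EE[e^RIJ]\le\EE e^{(1+\theta)R}<\infty$ by Lemma \ref{L1}.

Take $s=1$. We have $H_t(\zeta^1)=H_t(\xi^1)-\rho_tH_\tau(\xi^1)$ and $|t-\rho_t\tau|^2=1-\rho_t^2$. Hence \eqref{flow} shows that
$$
\frac{H_{\hat t}(\zeta^1)}{1-\rho_{\hat t}}=e^{-1/a_n^2}\frac{H_{\hat t}(\zeta)}{1-\rho_{\hat t}}-1+\sqrt2\,\kappa_nN+o_\PP(1),
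$$
where $N$ is standard normal and independent of $\xi$. For $L>0$ apply Lemma \ref{L2} to \eqref{maxtest} with the uniformly continuous function $\phi(\rho,x)=\chi(\rho)\min\{L,e^{\theta x/(1-\rho)}\}$. We bound $\Psi_n(\tau,\zeta)$ from above by $\min\{L,I_nJ_n\}$, and $\Psi_n(\tau,\zeta^1)$ from below by the term with $t=\hat t$. In the limit this gives
$$
\EE[e^RIJ]\ge\EE\big[e^RI\min\{L,Je^{\theta(\sqrt2\kappa N-1)}\}\big].
$$
Letting $L\to\infty$ and integrating over $N$, we arrive at
$$
\EE[e^RIJ]\ge e^{\theta^2\kappa_0^2-\theta}\,\EE[e^RIJ].
$$
The exponent is positive, so $IJ=0$ a.s. Thus with probability tending to one, no $t$ has $\rho_t\in[2\eta,1-2\eta]$ and $H_t(\zeta)\ge-K$.

Since $\eta$ and $K$ were arbitrary, we have dealt with the first part of $G_\eta$ for every $\eta$. If $\rho_t\ge\frac12$, $H_t(\zeta)\ge\eta$ and $R_n\le K$, then $1-\rho_t\ge\eta/K$ by the definition of $R_n$. So by tightness of $(R_n)$ the second part reduces to the first. This proves the lemma for $z=\zeta$.

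Finally, $G_{\eta/2}$ contains the $\eta/2$-neighborhood of $G_\eta$ in $[-1,1]\times\RR$. Hence there is a Lipschitz function $\phi$ with $1_{G_\eta}\le\phi\le1_{G_{\eta/2}}$. Lemma \ref{L2} and \eqref{equiv} now give the assertion for $z=\zeta^s$.
\end{proof}

With $\max\emptyset=-\infty$, define the maximum away from the highest peak by
$$
B_h(z):=\max\{H_t(z)+h(\psi_n(t)):\ \rho_t<\tfrac12\}.
$$
We claim that for $z=\zeta$ or $z=\zeta^s$ and every $K>0$,
\begin{equation}\label{split}
\sup_{|x|\le K}\Big|M_h(z+x\tau)-\max\{x+h(\psi_n(\tau)),B_h(z)\}\Big|\topr0 .
\end{equation}
Indeed, take $\eta$ with $1/\eta>2K+2\|h\|_\infty$ and suppose that no $(\rho_t,H_t(z))$ lies in $G_\eta$. The point $\tau$ contributes exactly $x+h(\psi_n(\tau))$ to $M_h(z+x\tau)$, so points with $H_t(z)<-1/\eta$ affect neither of the two maxima. Every remaining point is of one of two kinds:
\begin{itemize}
\item[(a)] $|\rho_t|<\eta$, and then $|H_t(z+x\tau)-H_t(z)|\le\eta K$;
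\item[(b)] $\rho_t>1-\eta$, and then $H_t(z+x\tau)\le x+\eta+\eta K$.
\end{itemize}
In case (b), $h(\psi_n(t))-h(\psi_n(\tau))$ is uniformly small for small $\eta$ and large $n$, by admissibility. This proves \eqref{split}.

\begin{lemma}\label{L4}
$B_0(\zeta)-R_n\topr0$.
\end{lemma}

\begin{proof}
Take $s=1$ and put $B_n=B_0(\zeta)$ and $B_n'=B_0(\zeta^1)$. We may assume that $(R_n,Y_n,Y_n',B_n,B_n')$ converges in distribution, the last two components in $[-\infty,\infty]$. On the space of the limit variables let $\mu$ be the finite measure with density $e^R$. From $M(\zeta+R_n\tau)=R_n$ and \eqref{split} we get $B\le R$. Apply Lemma \ref{L2} to $\Psi_n(t,z)=f(M(z+xt))$, with $f$ continuous on $[-\infty,\infty]$. By \eqref{split}, $\max\{x,B\}$ and $\max\{x,B'\}$ have the same distribution under $\mu$ for every $x$. So $B$ and $B'$ do as well, and in particular $B'<\infty$.

By \eqref{ED}, the pair $(Y-R,Y'-Y)$ is distributed as $(E,D)$ and independent of $(R,B')$. Hence $Y'\ne B'$ a.s. Since $\xi^1=\zeta^1+Y_n'\tau$, \eqref{split} gives $Y_n^*=\max\{Y_n',B_n'\}+o_\PP(1)$. The bounds in (a) and (b), applied to $t=\tau^*$, then show that
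$$
\ip\tau{\tau^*}-1\{Y_n'>B_n'\}\topr0 .
$$
By exchangeability, $\EE[\ip\tau{\tau^*}f(Y_n,Y_n^*)]=\EE[\ip\tau{\tau^*}f(Y_n^*,Y_n)]$ for bounded continuous $f$. So the measure $\PP((Y,Y')\in\cdot\,,\ Y'>B')$ is symmetric. Its density is
$$
e^{-x}p_D(x'-x)\,\mu(R<x,\ B'<x'),
$$
where $p_D$ is the $N(-1,2)$-density. The factor $e^{-x}p_D(x'-x)$ is positive and symmetric in $(x,x')$. Therefore the last factor is symmetric almost everywhere, and by left-continuity everywhere. Letting $x'\to\infty$ gives
$$
\mu(R<x)=\mu(B'<x)=\mu(B<x),\quad x\in\RR .
$$
Together with $B\le R$ this means that $B=R$ a.s.
\end{proof}

Next we construct the random measure. Let $P_sf(z):=\EE[f(\xi^s)\mid\xi=z]$. This is the Ornstein--Uhlenbeck semigroup. With respect to the law of $\xi$ it is a contraction on $L^1$, and on $L^2$ it is self-adjoint with eigenvalues $e^{-js/a_n^2}$, $j\ge0$. Thus for $s\le S$ and bounded $f$,
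\begin{equation}\label{OU}
\|P_sf-P_Sf\|_2^2\le\|P_sf\|_2^2-\|P_Sf\|_2^2,\qquad |P_Sf(z)-P_Sf(z')|\le\frac{\|f\|_\infty}{\sqrt{2S}}|z-z'| .
\end{equation}
The second bound follows by differentiating the Gaussian kernel, because $a_n^2(e^{2S/a_n^2}-1)\ge2S$.

Regard $R_n$, $W_n$ and $\tau$ as functions of $\xi$. Consider the countably many sequences $f_n=\min\{e^{R_n},k\}\,g(\psi_n(\tau))$, where $k\in\mathbb N$ and $g$ runs through a countable dense subset of $C[0,1]$. Pass to a subsequence along which $\|P_sf_n\|_2$ converges for each of them and each $s\in\mathbb N$. The limits decrease in $s$. So we can choose integers $S_n\to\infty$ so slowly that in all cases
$$
\lim_n\|P_{S_n}f_n\|_2=\lim_s\lim_n\|P_sf_n\|_2 .
$$
We also slow down $(k_n)$ so that $k_n^2/S_n\to0$. For $z\in\RR^d$ define a measure $\Lambda_n^z$ on $[0,1]$ by
$$
\Lambda_n^z(g):=P_{S_n}[W_ng(\psi_n(\tau))](z),\qquad\text{and put }\Lambda_n:=\Lambda_n^\xi .
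$$
The first bound in \eqref{OU}, uniform integrability of $(W_n)$ and the contraction property give
\begin{equation}\label{stable}
\lim_{s\to\infty,\ s\in\mathbb N}\ \limsup_n\ \EE\big|P_s[W_ng(\psi_n(\tau))](\xi)-\Lambda_n(g)\big|=0,\quad g\in C[0,1].
\end{equation}
By the second bound, the Lipschitz constant of $z\mapsto\Lambda_n^z(g)$ tends to zero. The total masses $|\Lambda_n|$ are conditional expectations of copies of $W_n$, so they are uniformly integrable. Along a further subsequence, which we now fix, $(\psi_n(\tau),R_n,Y_n,\Lambda_n)\tod(Z,R,Y,\Lambda)$, where finite measures carry the weak topology.

Fix $h\in C[0,1]$. The pair $(Y_n(h),B_h(\zeta))$ is tight by Lemma \ref{L4}. We may assume that it converges jointly with the above variables to a limit $(Y_h,B_h)$, because the law that we shall find for $Y_h$ depends only on the law of $\Lambda$. Since $|\xi-\zeta|=|Y_n|$, we have $\Lambda_n(g)-\Lambda_n^\zeta(g)\topr0$. So Lemma \ref{L1} and \eqref{split} show that
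\begin{equation}\label{limit}
\begin{gathered}
Y-R\text{ is standard exponential and independent of }(Z,R,B_h,\Lambda),\\
Y_h=\max\{Y+h(Z),B_h\}.
\end{gathered}
\end{equation}
The next identity is of the type introduced by Mecke \cite{Mecke} for Poisson processes. It says that after removing the highest peak and reweighting, one sees the original process again.

\begin{lemma}\label{L5}
For every non-negative measurable function $\Gamma$,
$$
\EE\big[e^R\,\Gamma(Z,R,B_h,\Lambda)\big]=\EE\int\Gamma(w,Y,Y_h,\Lambda)\,\Lambda(dw).
$$
\end{lemma}

\begin{proof}
Both sides define finite measures. So it suffices to take $\Gamma(w,x,x',\Lambda)=g(w)f(x,x')A(\Lambda)$, where $g\in C[0,1]$, $f$ is continuous with compact support, and $A$ is a bounded Lipschitz function of finitely many integrals $\Lambda(g_i)$, $g_i\in C[0,1]$. Put
$$
\Theta_n(z):=f(M(z),M_h(z))\,A(\Lambda_n^z).
$$
Choose $x_0$ such that the support of $f$ lies in $(x_0+\|h\|_\infty,\infty)^2$, and set $f=0$ at infinite arguments. Recall that the Lipschitz constant of $z\mapsto A(\Lambda_n^z)$ tends to zero. Together with \eqref{split}, this gives for $z=\zeta$ and $z=\zeta^s$
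\begin{equation}\label{flat}
\Theta_n(z+x\tau)=f(B_0(z),B_h(z))A(\Lambda_n^z)+o_\PP(1),
\end{equation}
uniformly for $x$ in compact subsets of $(-\infty,x_0]$.

Write $g_n=g(\psi_n(\tau))$. By \eqref{flat}, Lemma \ref{L4} and Lemma \ref{L2},
$$
\EE[e^Rg(Z)f(R,B_h)A(\Lambda)]=\lim_n\EE[W_ng_n\Theta_n(\zeta+x_0\tau)]=\lim_n\EE[W_ng_n\Theta_n(\zeta^s+x_0\tau)]
$$
for every $s$. In the last expectation replace $\zeta^s+x_0\tau$ by $\zeta^s+Y_n'\tau=\xi^s$. By \eqref{flat}, the upper limit of the error is at most a constant times $\EE[e^R;\,Y+D\ge x_0]$, which vanishes as $s\to\infty$. Finally, by self-adjointness,
$$
\EE[W_ng_n\Theta_n(\xi^s)]=\EE\big[P_s[W_ng_n](\xi)\,\Theta_n(\xi)\big].
$$
Let $n\to\infty$ and then $s\to\infty$. By \eqref{stable} and uniform integrability, the right side approaches $\EE[\Lambda(g)f(Y,Y_h)A(\Lambda)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
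Given $(Z,R,B_h,\Lambda)$, the variable $Y$ has density $e^{R-x}1\{R<x\}$ by \eqref{limit}. So Lemma \ref{L5} yields, for non-negative measurable $\Gamma$,
\begin{equation}\label{master}
\EE\,\Gamma(Z,Y,B_h,\Lambda)=\EE\iint e^{-x}1\{Y<x\}\,\Gamma(w,x,Y_h,\Lambda)\,\Lambda(dw)\,dx .
\end{equation}
Fix $y\in\RR\cup\{\infty\}$ and let $p_y(v):=\PP(Y\le v,\ Y_h\le y\mid\Lambda)$, using a regular conditional distribution. By \eqref{limit}, the event in question is $\{Y\le v,\ Y+h(Z)\le y,\ B_h\le y\}$. Multiplying its indicator by an arbitrary non-negative function of $\Lambda$, we infer from \eqref{master} that a.s.
$$
p_y(v)=\int_{-\infty}^ve^{-x}\,\Lambda\{h\le y-x\}\,p_y(x)\,dx .
$$
This holds first for rational $v$ and then, by right-continuity, for all $v$. The equation is linear, so for every real $v$
\begin{equation}\label{ode}
\PP(Y_h\le y\mid\Lambda)=p_y(v)\exp\Big\{\int_v^\infty e^{-x}\Lambda\{h\le y-x\}\,dx\Big\}.
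\end{equation}
For $y=\infty$ we obtain
\begin{equation}\label{condY}
\PP(Y\le v\mid\Lambda)=\exp\{-|\Lambda|e^{-v}\}.
\end{equation}
In particular $|\Lambda|>0$ a.s., because $Y$ is real. For finite $y$ take $v=y-\max h$. Then $Y\le v$ implies $Y_h\le y$, so $p_y(v)$ is given by \eqref{condY}. The integral in \eqref{ode} equals $|\Lambda|e^{-v}-\Lambda(e^h)e^{-y}$. Hence
$$
\PP(Y_h\le y\mid\Lambda)=\exp\{-\Lambda(e^h)e^{-y}\},
$$
which proves \eqref{cox2}. Moreover, \eqref{master} and \eqref{condY} give
$$
\EE[g(Z);\,Y\le y]=\EE\Big[\Lambda(g)\int_{-\infty}^ye^{-x}\exp\{-|\Lambda|e^{-x}\}\,dx\Big],
$$
and this is \eqref{cox1}. It follows that $Z$ and $Y$ are independent if and only if
$$
\EE\Big[\Big(\frac{\Lambda(g)}{|\Lambda|}-\EE\frac{\Lambda(g)}{|\Lambda|}\Big)e^{-\lambda|\Lambda|}\Big]=0\quad\text{for all }\lambda>0\text{ and }g\in C[0,1].
$$
By the uniqueness theorem for Laplace transforms this is the stated condition.
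\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
The Gumbel law satisfies \eqref{tail}, and it is enough to argue along a subsequence as in Theorem \ref{Thm2}. From \eqref{gumbel} and \eqref{cox1} we get $\EE e^{-\lambda|\Lambda|}=e^{-\lambda c}$ for all $\lambda>0$. Hence $|\Lambda|=c$ a.s., and $Z$ and $Y$ are independent.

It remains to show that $\Lambda$ is not random. Let $g\in C[0,1]$, $y\in\RR$ and $\lambda=e^{-y}$. The set $\{(z,\varepsilon):M_{\varepsilon g}(z)\le y\}$ is convex. Marginals of log-concave functions are log-concave by Pr\'ekopa \cite{Prekopa}, so $\varepsilon\mapsto\PP(Y_n(\varepsilon g)\le y)$ is log-concave. By \eqref{cox2}, the function
$$
\varepsilon\mapsto\log\EE\exp\{-\lambda\Lambda(e^{\varepsilon g})\}
$$
is therefore concave. Since $|\Lambda|=c$, its second derivative at zero equals $\lambda^2\Var\Lambda(g)-\lambda\EE\Lambda(g^2)$. Thus $\Var\Lambda(g)\le c\|g\|_\infty^2/\lambda$ for all $\lambda>0$, and $\Lambda(g)$ is a.s. constant. By \eqref{cox1} the constant is $c\,\EE g(Z)$. Now \eqref{cox2} becomes \eqref{poisson}.
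\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The condition on $r$ makes $\psi_n(t)=t/L_n$ admissible. By Theorem \ref{Thm1} it suffices to show that every subsequential limit law $\pi$ of $\tau_n/L_n$ is uniform. For a closed interval $I\subseteq[0,1]$ let $I^\circ$ be its interior relative to $[0,1]$, and let $Y_n^I$ be the normalized supremum over $\{t:t/L_n\in I\}$. Let $J\subseteq[0,1]$ be a closed interval which is longer than $I$.

If $h=0$ on $J$, then $Y_n^J\le Y_n(h)$. If $h\le0$, and $h=-K$ outside $I$, then $Y_n(h)\le\max\{Y_n^I,Y_n-K\}$. Apply \eqref{poisson} to such functions, with $e^h$ converging boundedly to $1_J$ and $1_{I^\circ}$, respectively. This gives the outer inequalities in
$$
e^{-c\pi(J)}\le\liminf_n\PP(Y_n^J\le0)\le\limsup_n\PP(Y_n^I\le0)\le e^{-c\pi(I^\circ)},
$$
and the middle one holds by stationarity. So $\pi(I^\circ)\le\pi(J)$. An atom of mass $m>0$ would force every non-degenerate interval to have mass at least $m$, which is impossible. Hence $\pi$ has no atoms and gives equal mass to intervals of equal length. Thus $\pi$ is uniform.
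\end{proof}

\end{document}
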